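# Quasimonotone Quasi-Variational Inequalities with Non-Compact Valued Constraint Maps in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Sultana proved that a coercive quasi-variational inequality in $\mathbb R^n$ is solvable when the operator is pseudomonotone and locally upper sign-continuous, and the constraint map is closed and lower semi-continuous, with convex values having non-empty interior. We extend this theorem to all reflexive Banach spaces, the continuity of the constraint map being understood in the weak Mosco sense. The operator need only be quasimonotone, and no boundedness or dual lower semi-continuity is added. The constraint sets may have empty interior: it suffices that, at fixed points, they meet the strong quasi-relative interior of the convex set on which the operator is given. The proof rests on the Baire category theorem. Examples show that the result fails in non-reflexive spaces, and under natural weakenings of the Mosco continuity or of the relative interior condition. Product problems and generalized Nash games are also treated.

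*Keywords:* Quasi-variational inequality, Quasimonotone maps, Coercivity conditions, Mosco convergence, Nash equilibrium

*MSC:* 49J40, 47H05, 91A10

## 1. Introduction

Let $X$ be a real Banach space and let $D\subseteq E$ be convex subsets of $X$. For two set-valued maps $T:E\rightrightarrows X^*$ and $K:D\rightrightarrows D$, the quasi-variational inequality asks for a point $x\in D$ such that
$$x\in K(x)\quad\text{and}\quad \exists\,x^*\in T(x)\ \text{ with }\ \langle x^*,y-x\rangle\ge 0,\quad\forall y\in K(x).$$
Its solution set is denoted by $QVI(T,K)$, and $QVI^*(T,K)$ is the set of solutions for which $x^*$ can be chosen non-zero.

Aussel and Sultana [4] allowed $K$ to have unbounded values by introducing a uniform coercivity condition. Their main result [4, Theorem 1] concerns a pseudomonotone, locally upper sign-continuous map $T$ on a closed convex set $D\subseteq\mathbb R^n$, and a closed, lower semi-continuous map $K$ whose convex values have non-empty interior. For quasimonotone $T$ they also require dual lower semi-continuity [4, Theorem 3]. Their method needs compact sets with non-empty interior, and they conclude in [4, Remark 1(c)] that the theorem does not pass to infinite dimension.

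Later results remove some of these restrictions at the price of others.

- Cotrina, Hantoute and Svensson [11] weaken the coercivity condition and drop the interior assumption. They work in $\mathbb R^n$, with a properly quasimonotone operator, and assume that an auxiliary map built from $T$ and $K$ is lower semi-continuous.
- Sultana and Valecha [19] treat a structured class of unbounded problems in Banach spaces, under norm compactness assumptions.
- Aussel, Cao Van and Salas [1] consider quasimonotone operators on products of weakly compact sets. They use constraint values with non-empty interior and a joint hypothesis on $T$ and $K$, called net-lower-sign continuity.
- Kanzow and Steck [15, Theorem 4.4] assume only that $K$ is weakly Mosco continuous on a weakly compact convex set, with non-empty closed convex values. Their operator, however, is single-valued, bounded, and pseudomonotone in the sense of Brezis.

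In this paper we show that, for a weakly Mosco continuous, convex valued constraint map on a closed convex subset of a reflexive space, quasimonotonicity, local upper sign-continuity and coercivity are enough. The only condition left on the position of the constraint sets is that, at each fixed point $x$, the set $K(x)$ meets the strong quasi-relative interior of $E$. This is automatic when $E=X$, and it also holds when $\operatorname{int}K(x)\neq\emptyset$. The result (Theorem 1) therefore contains Theorems 1 and 3 of [4]. It is derived from a statement without monotonicity (Theorem 2), which also contains the theorem of Kanzow and Steck.

We do not use the solution map of the parametrized variational inequality. Instead, a category argument shows that a descent point at $x$ can be replaced by a whole relative ball of descent points, valid on a *weak* neighbourhood of $x$. This argument is inspired by the proof of the local boundedness of monotone operators [8]. The truncation by a ball comes from [4, 7, 11], and the gluing of local submaps with closed graph is a device from the theory of discontinuous games [5].

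Section 2 fixes the terminology. The coercivity condition is discussed in Subsection 3.1. The existence theorems and the counterexamples are in Subsection 3.2, and products are considered in Subsection 3.3. Section 4 deals with generalized Nash equilibria.

## 2. Preliminaries

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, $]x,y[$ and $]x,y]$ for open and half-open segments, and $\rightharpoonup$ for weak convergence.

The *strong quasi-relative interior* $\operatorname{sqri}E$ of a convex set $E$ consists of the points $q\in E$ for which $\bigcup_{\lambda>0}\lambda(E-q)$ is a closed linear subspace. This subspace is then $L=\operatorname{span}(E-E)$. One has $\operatorname{int}E\subseteq\operatorname{sqri}E$, and in finite dimension $\operatorname{sqri}E$ is the relative interior. If $q\in\operatorname{sqri}E$ and $u\in E$, then $]u,q]\subseteq\operatorname{sqri}E$, because $p=(1-s)u+sq$ satisfies $s(E-q)\subseteq E-p\subseteq L$.

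A map $T:E\rightrightarrows X^*$ is called

- *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$, for all $x,y\in E$, $x^*\in T(x)$, $y^*\in T(y)$;
- *pseudomonotone* if the same conclusion follows from $\langle x^*,y-x\rangle\ge0$;
- *upper sign-continuous* [14] if, for all $x,y\in E$, one has $\sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0$ as soon as $\langle z^*,y-x\rangle\ge 0$ for all $z\in\,]x,y[$ and $z^*\in T(z)$;
- *locally upper sign-continuous at $x$* [2] if, for some convex neighbourhood $V$ of $x$, there is an upper sign-continuous map $\Phi_x$ on $V\cap E$ with non-empty convex weak\* compact values $\Phi_x(v)\subseteq T(v)\setminus\{0\}$.

We shall only use a pointwise consequence of the last two notions, modelled on [10]. Let $A$ be a non-empty convex weak\* compact subset of $T(x)$. We say that $T$ has the *upper sign property at $x$ with respect to $A$* if, for every $y\in E$,
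$$\max_{a\in A}\langle a,y-x\rangle<0\ \Longrightarrow\ \exists\,z\in\,]x,y[,\ \exists\,z^*\in T(z):\ \langle z^*,y-x\rangle<0 .$$
If $T$ is upper sign-continuous with non-empty convex weak\* compact values, this holds with $A=T(x)$. If $T$ is locally upper sign-continuous at $x$, it holds with $A=\Phi_x(x)$, as one sees after replacing $y$ by a point of $]x,y]\cap V$.

A set-valued map $F$ from $W\subseteq X$ to a Banach space is *ws-lower semi-continuous* at $x$ if $\operatorname{dist}(y,F(x_n))\to0$ whenever $y\in F(x)$, $x_n\in W$ and $x_n\rightharpoonup x$. The map $K$ is *weakly Mosco continuous* if it is ws-lower semi-continuous everywhere and its graph is weakly sequentially closed. In $\mathbb R^n$ this just means that $K$ is closed and lower semi-continuous.

Three classical theorems will be needed.

- **Eberlein–Šmulian theorem**, in Day's form [16, Section 2.8]: each point of the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set.
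- **Kakutani–Fan–Glicksberg theorem** [13]: a set-valued self-map of a non-empty weakly compact convex set, with weakly closed graph and non-empty convex values, has a fixed point.
- **Michael's theorem** [17]: a lower semi-continuous map from a paracompact space to a Banach space, with non-empty closed convex values, has a continuous selection through any given point of its graph.

By the first theorem, weakly sequentially closed subsets of a weakly compact set $W$ are weakly closed. Moreover, a property that holds eventually along every sequence of $W$ converging weakly to $x$ holds on a weak neighbourhood of $x$ in $W$. We also need a diagonal version.

**Lemma 1.** *Let $W\subseteq X$ be weakly compact and let $S_1\supseteq S_2\supseteq\cdots$ be subsets of $W$, each having $x$ in its weak closure. Then there are $x_m\in S_m$ with $x_m\rightharpoonup x$.*

*Proof.* The set $\{(w,1/m):m\ge1,\ w\in S_m\}$ is relatively weakly compact in $X\times\mathbb R$, and $(x,0)$ lies in its weak closure. Hence it contains a sequence $(w_k,1/m_k)\rightharpoonup(x,0)$. Passing to a subsequence, we may assume $m_k\ge k$. Then $w_k\in S_{m_k}\subseteq S_k$. $\square$

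## 3. Main Results

Given $\rho>0$, we put
$$D_\rho=D\cap\bar B(0,\rho),\qquad K_\rho(x)=K(x)\cap\bar B(0,\rho),\qquad Z=\{x\in D_\rho:x\in K(x)\}.$$

### 3.1. Coercivity and Regularity Conditions

Our coercivity condition involves the operator only at the fixed points lying on one sphere. It is a slight weakening of the condition in [11].

**Definition 1.** The pair $(T,K)$ satisfies the *coercivity condition* $(C^\rho)$ if

(a) $D_\rho\ne\emptyset$ and $K(x)\cap B(0,\rho)\neq\emptyset$ for all $x\in D_\rho$;

(b) for each $x\in Z$ with $\|x\|=\rho$ and each $x^*\in T(x)$, there is $y\in K(x)\cap B(0,\rho)$ with $\langle x^*,x-y\rangle\ge0$.

If $D$ is non-empty and bounded and $K$ has non-empty values, then $(C^\rho)$ holds for large $\rho$.

The uniform coercivity condition $(\bar C^u)$ of [4] asks for radii $\rho_\mu$, $\mu\in D$, and $\rho>\sup_\mu\rho_\mu$ with two properties. First, every $K(\mu)$ meets $\bar B(0,\rho)$. Second, for each $x\in K(\mu)$ with $\|x\|>\rho_\mu$ there is $y\in K(\mu)$ with $\|y\|<\|x\|$ and $\langle x^*,x-y\rangle\ge0$ for all $x^*\in T(x)$.

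**Proposition 1.** *If $D\neq\emptyset$, then $(\bar C^u)$ implies $(C^\rho)$.*

*Proof.* Each $K(\mu)$ contains a point of norm at most $\rho$, so $D_\rho\neq\emptyset$. If this point has norm $\rho>\rho_\mu$, then $K(\mu)$ contains a point of smaller norm. This gives (a). For (b), take $\mu=x$. $\square$

**Definition 2.** The map $K$ is *$\rho$-regular* if its values are convex and one of the following holds:

(K1) the graph of $K_\rho:D_\rho\rightrightarrows D_\rho$ is weakly sequentially closed, and $K|_{D_\rho}$ is ws-lower semi-continuous at each point of $Z$;

(K2) $Z$ is weakly sequentially closed, and $K|_{D_\rho}$ has closed values and is ws-lower semi-continuous everywhere.

A convex valued, weakly Mosco continuous map satisfies (K1). Condition (K2) follows an idea of Cubiotti [12]. In both cases $Z$ is weakly compact whenever $D_\rho$ is.

Coercivity will be used through the next lemma.

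**Lemma 2.** *Let $C\subseteq E$ be convex, $x\in C\cap \bar B(0,\rho)$, and let $A\subseteq X^*$ be non-empty, convex and weak\* compact. Suppose that for each $a\in A$ there are $y_0\in C\cap B(0,\rho)$ and $y_1\in C$ with $\langle a,y_0-x\rangle\le0$ and $\langle a,y_1-x\rangle<0$. Then some $y\in C\cap B(0,\rho)$ satisfies $\max_{a\in A}\langle a,y-x\rangle<0$. If $C$ meets $\operatorname{sqri}E$, one can take $y\in\operatorname{sqri}E$.*

*Proof.* Put $C_0=C\cap B(0,\rho)$. For $a\in A$ and small $t>0$, the point $v=y_0+t(y_1-y_0)$ lies in $C_0$ and satisfies $\langle a,v-x\rangle<0$. So the function $a\mapsto\inf_{v\in C_0}\langle a,v-x\rangle$ is negative on $A$. Being weak\* upper semi-continuous, it has a negative supremum. The minimax theorem [18] gives
$$\inf_{v\in C_0}\max_{a\in A}\langle a,v-x\rangle=\sup_{a\in A}\inf_{v\in C_0}\langle a,v-x\rangle<0 ,$$
which yields $y$. If $q\in C\cap\operatorname{sqri}E$, replace $y$ by $y+s(q-y)$ with $s>0$ small. $\square$

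Note that if $\|x\|<\rho$, one can always take $y_0=x$.

### 3.2. General Existence Results

We now state the main theorem. Its weak compactness assumption is automatic when $X$ is reflexive and $D$ is closed.

**Theorem 1.** *Let $D\subseteq E$ be convex subsets of a Banach space $X$, and let $T:E\rightrightarrows X^*$ and $K:D\rightrightarrows D$. Suppose that, for some $\rho>0$, the set $D_\rho$ is weakly compact and*

*(i) $T$ is quasimonotone on $E$ and locally upper sign-continuous at each point of $Z$;*

*(ii) $K$ is $\rho$-regular, and $K(x)\cap\operatorname{sqri}E\neq\emptyset$ for all $x\in Z$;*

*(iii) $(T,K)$ satisfies $(C^\rho)$.*

*Then $QVI^*(T,K)\neq\emptyset$.*

*If (i) is replaced by the assumption that $T$ is quasimonotone and upper sign-continuous on $E$, with non-empty convex weak\* compact values which may contain $0$, then $QVI(T,K)\neq\emptyset$.*

We obtain Theorem 1 from a more general result. For a map $A:Z\rightrightarrows X^*$ with non-empty convex weak\* compact values, set
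$$\varphi(x,y)=\max_{a\in A(x)}\langle a,y-x\rangle\qquad(x\in Z,\ y\in X).$$
Since $A(x)$ is bounded, $\varphi(x,\cdot)$ is convex and continuous. The next notion is in the spirit of the transfer continuities of [20].

**Definition 3.** The map $A$ has the *transfer property* on $E$ if the following holds. For all $x\in Z$ and $y\in E$ with $\varphi(x,y)<0$, there is $z\in\,]x,y]$ such that, for every sequence $x_n\rightharpoonup x$ in $Z$, one has $\varphi(x_n,z)\le0$ for all large $n$.

**Theorem 2.** *Let $D\subseteq E$ be convex subsets of $X$, with $D_\rho$ weakly compact, and let $K$ satisfy (ii) of Theorem 1. Let $A:Z\rightrightarrows X^*$ have non-empty convex weak\* compact values and the transfer property on $E$. If $(A,K)$ satisfies $(C^\rho)$, then there are $x\in Z$ and $a\in A(x)$ with $\langle a,y-x\rangle\ge0$ for all $y\in K(x)$.*

**Proposition 2.** *Let $Z$ be weakly compact and let $A$ have non-empty convex weak\* compact values. Then $A$ has the transfer property on $E$ in each of the following cases.*

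*(a) There is a map $S:Z\times E\rightrightarrows X^*$ such that $S(\cdot,z)$ is ws-lower semi-continuous for each $z\in E$ and, for each $x\in Z$, the map $S(x,\cdot)$ is quasimonotone and has the upper sign property at $x$ with respect to $A(x)\subseteq S(x,x)$.*

*(b) $A(Z)$ is bounded and $A$ is pseudomonotone in the sense of Brezis [9]. That is, if $x_n\rightharpoonup x$ in $Z$, $a_n\in A(x_n)$ and $\limsup\langle a_n,x_n-x\rangle\le0$, then for each $y\in E$ there is $a\in A(x)$ with $\langle a,x-y\rangle\le\liminf\langle a_n,x_n-y\rangle$.*

*Proof.* Let $x\in Z$ and $y\in E$ satisfy $\varphi(x,y)<0$.

(a) The upper sign property gives $z\in\,]x,y[$ and $z^*\in S(x,z)$ with $\langle z^*,x-z\rangle>0$. Let $x_n\rightharpoonup x$ in $Z$. For large $n$ there are $z_n^*\in S(x_n,z)$ converging in norm to $z^*$. Hence
$$\langle z_n^*,x_n-z\rangle>0\quad\text{for all large }n.\tag{1}$$
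By the quasimonotonicity of $S(x_n,\cdot)$, we get $\langle a,x_n-z\rangle\ge0$ for all $a\in A(x_n)$. Thus $\varphi(x_n,z)\le0$.

(b) Let $d=y-x$, let $M$ be a bound for $A(Z)$, and consider the decreasing sets
$$S_m=\{w\in Z:\ \exists\,a\in A(w),\ \langle a,d\rangle\ge-1/m,\ \ \langle a,w-x\rangle\le M\|d\|/m\}.$$
Suppose that none of the points $z=x+d/m$ has the required property. For fixed $m$, there are then $w_n\rightharpoonup x$ in $Z$ and $b_n\in A(w_n)$ with
$$\langle b_n,w_n-x\rangle<\langle b_n,d\rangle/m .$$
We have $\liminf\langle b_n,w_n-x\rangle\ge0$. Otherwise the Brezis property, applied to a subsequence and to the test point $x$, would give $0<0$. It follows that $w_n\in S_m$ for large $n$.

So $x$ lies in the weak closure of every $S_m$. Lemma 1 provides $x_m\rightharpoonup x$ and $a_m\in A(x_m)$ with
$$\langle a_m,x_m-x\rangle\le M\|d\|/m,\qquad\langle a_m,x_m-y\rangle\le(M\|d\|+1)/m .$$
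The Brezis property yields $a\in A(x)$ with $\langle a,x-y\rangle\le0$. This contradicts $\varphi(x,y)<0$. $\square$

Two lemmas are needed for Theorem 2. The first one replaces both the interior assumption and the dual lower semi-continuity of [4]. We state it in a form that will also serve for products.

**Lemma 3.** *Let $W\subseteq X$ be weakly compact and $x\in W$. Let $E$ be a convex subset of a Banach space $Y$, let $u\in E$, and put $L=\operatorname{span}(E-E)$. Let $\varphi:W\times Y\to\mathbb R$ be convex and continuous in its second variable, with $\varphi(x,u)=0$. Put*
$$R=\{z\in Y:\ \varphi(x_n,z)\le0\text{ for all large }n,\text{ whenever }x_n\rightharpoonup x\text{ in }W\},$$
*and assume that $R$ meets $]u,y']$ for every $y'\in E$ with $\varphi(x,y')<0$.*

*Then, for each $y\in\operatorname{sqri}E$ with $\varphi(x,y)<0$, there are $p\in\,]u,y[$, $\delta>0$ and a weak neighbourhood $U$ of $x$ in $W$ such that*
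$$\varphi(w,p+h)\le0\qquad\text{for all }w\in U\text{ and all }h\in L\text{ with }\|h\|\le\delta.\tag{2}$$

*Proof.* The set $R$ is convex. If $y'\in E$ and $\varphi(x,y')<0$, then $\varphi(x,\cdot)<0$ on $]u,y']$. The assumption therefore gives points of $R\,\cap\,]u,y']$ arbitrarily close to $u$. By convexity,
$$u+t(y'-u)\in R\quad\text{for all small }t>0.\tag{3}$$
In particular, after replacing $y$ by a point of $]u,y]$, which is still in $\operatorname{sqri}E$, we may assume that $]u,y]\subseteq R$. Put $p=(u+y)/2$.

Let $h\in L$. Choose $\varepsilon>0$ such that $y'=y+\varepsilon h$ lies in $E$ and $\varphi(x,y')<0$. For small $t>0$, both $u+t(y'-u)$ and $u+(1-t)(y-u)$ belong to $R$, by (3). Their midpoint is $p+(t\varepsilon/2)h$. Hence
$$\text{for each }h\in L,\quad p+sh\in R\quad\text{for all small }s>0.\tag{4}$$

Suppose that (2) fails for every $\delta$ and $U$. Then $x$ is in the weak closure of each of the decreasing sets
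$$S_m=\{w\in W:\ \varphi(w,p+h)>0\text{ for some }h\in L\text{ with }\|h\|\le1/m\}.$$
By Lemma 1 there are $x_m\in S_m$ with $x_m\rightharpoonup x$. The sets
$$F_N=\{h\in L:\ \varphi(x_m,p+h)\le0\ \text{ and }\ \varphi(x_m,p-h)\le0\ \text{ for all }m\ge N\}$$
are closed, convex and symmetric, and (4) shows that $L=\bigcup_{k,N\ge1}kF_N$.

Since $\operatorname{sqri}E\ne\emptyset$, the subspace $L$ is closed, hence complete. By Baire's theorem some $F_N$ has an interior point in $L$. Being convex and symmetric, it contains $L\cap\bar B(0,r)$ for some $r>0$. This contradicts $x_m\in S_m$ for $m\ge\max\{N,1/r\}$. $\square$

Call a map $\Gamma:D_\rho\rightrightarrows D_\rho$ *admissible* if its graph is weakly closed and its values $\Gamma(w)$ are non-empty convex subsets of $K(w)$. By the Kakutani–Fan–Glicksberg theorem, if $D_\rho$ is non-empty and weakly compact, every admissible map has a fixed point. Such a point lies in $Z$.

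**Lemma 4.** *Suppose that $D_\rho$ is weakly compact, $K$ is $\rho$-regular and Definition 1(a) holds. Let $Z'\subseteq Z$ be weakly closed and let $O:Z'\rightrightarrows X$ have convex values. Assume that for each $x\in Z'$ there are $p\in K(x)\cap B(0,\rho)$, $\delta>0$ and a weak neighbourhood $U$ of $x$ in $Z'$ with*
$$K(w)\cap B(p,\delta)\subseteq O(w)\qquad\text{for all }w\in U.\tag{5}$$
*Then there is an admissible map $G$ such that $G(w)\subseteq O(w)$ for all $w\in Z'$.*

*Proof.* Throughout, $D_\rho$ carries the weak topology. We may assume in (5) that $B(p,\delta)\subseteq B(0,\rho)$. We first show that admissible maps exist and that, for each $x\in Z'$, some admissible map $\Gamma$ takes its values in $B(p,\delta)$ on an open neighbourhood $V$ of $x$ in $D_\rho$.

Under (K1), the map $K_\rho$ is admissible. By ws-lower semi-continuity at $x$, the set $K(w)$ meets $\bar B(p,\delta/2)$ for all $w$ in an open neighbourhood $V$ of $x$. Put $\Gamma(w)=K_\rho(w)\cap\bar B(p,\delta/2)$ for $w\in V$, and $\Gamma(w)=K_\rho(w)$ otherwise. The graph of $\Gamma$ is the intersection of the graph of $K_\rho$ with the weakly closed set
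$$\big(D_\rho\times\bar B(p,\delta/2)\big)\cup\big((D_\rho\setminus V)\times D_\rho\big).$$
So $\Gamma$ is admissible.

Under (K2), the set $K(w)\cap B(0,\rho)$ is dense in $K_\rho(w)$, by convexity and Definition 1(a). Thus a norm open set meeting $K_\rho(w)$ contains a ball that is centred in $K(w)$ and contained in $B(0,\rho)$. This ball meets $K(w')$ for all $w'$ near $w$. Hence $K_\rho$ is lower semi-continuous from the compact space $D_\rho$ to $(X,\|\cdot\|)$. By Michael's theorem it has weak-to-norm continuous selections, and these are admissible. For $\Gamma$, take a selection with value $p$ at $x$.

If $Z'=\emptyset$, the proof is complete. Otherwise, by (5) and compactness, there are open sets $V_1,\dots,V_k\subseteq D_\rho$ covering $Z'$ and admissible maps $\Gamma_j$ with $\Gamma_j(w)\subseteq O(w)$ for $w\in V_j\cap Z'$. Let $(\lambda_j)$ be a continuous partition of unity on $D_\rho$ subordinate to the open sets $V_j\cup(D_\rho\setminus Z')$, and put
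$$G(w)=\sum_{j=1}^k\lambda_j(w)\Gamma_j(w).$$
The graph of $G$ is a continuous image of the compact set $\{(w,v_1,\dots,v_k):v_j\in\Gamma_j(w)\}$, so it is weakly closed. By convexity, $G$ is admissible and $G(w)\subseteq O(w)$ on $Z'$. $\square$

*Proof of Theorem 2.* Suppose that the conclusion fails. Then
$$\forall w\in Z,\ \forall a\in A(w),\ \exists\,h\in K(w)-w\subseteq L:\quad\langle a,h\rangle<0,\tag{6}$$
where $L=\operatorname{span}(E-E)$. Put $O(w)=\{v\in X:\varphi(w,v)<0\}$, which is a convex set.

Fix $x\in Z$. By (6), $(C^\rho)$ and Lemma 2, there is $y\in K(x)\cap B(0,\rho)\cap\operatorname{sqri}E$ with $\varphi(x,y)<0$. Lemma 3, with $W=Z$ and $u=x$, gives $p\in\,]x,y[\ \subseteq K(x)\cap B(0,\rho)$, $\delta>0$ and $U$ satisfying (2).

Let $w\in U$, $v\in K(w)\cap B(p,\delta)$ and $a\in A(w)$, and choose $h$ as in (6). For small $s>0$ the vector $v-sh-p$ lies in $L$ and has norm at most $\delta$. By (2),
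$$\langle a,v-w\rangle=\langle a,v-sh-w\rangle+s\langle a,h\rangle<0 .$$
Since the maximum defining $\varphi(w,v)$ is attained, $v\in O(w)$. Thus (5) holds with $Z'=Z$.

Lemma 4 now provides an admissible map $G$ with $G(w)\subseteq O(w)$ on $Z$. A fixed point $\bar x$ of $G$ lies in $Z$ and satisfies $0=\varphi(\bar x,\bar x)<0$, which is absurd. $\square$

*Proof of Theorem 1.* For $x\in Z$, put $A(x)=\Phi_x(x)\subseteq T(x)\setminus\{0\}$ in the first case and $A(x)=T(x)$ in the second. Proposition 2(a) applies with $S(x,z)=T(z)$, and $(A,K)$ inherits $(C^\rho)$. Theorem 2 gives the result. $\square$

**Remark 1.** *a)* Take $X=\mathbb R^n$ and $E=D$. If $\operatorname{int}K(x)\ne\emptyset$, then $K(x)$ meets $\operatorname{int}D$. In view of Proposition 1, Theorem 1 contains [4, Theorems 1 and 3] and shows that dual lower semi-continuity is superfluous in the latter.

*b)* Take $E=X$ and $D$ weakly compact. Then Theorem 2 and Proposition 2(b) give [15, Theorem 4.4].

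*c)* Theorem 2 and Proposition 2(a) apply to operators $T(x)=S(x,x)$ that need not be quasimonotone. Every continuous map $F$ on $\mathbb R^n$ is of this form, with $S(x,z)=\{F(x)\}$.

*d)* The weak compactness of $D_\rho$ cannot be replaced by the closedness of $D$ in any non-reflexive space. By James' theorem [16], such a space carries a functional $a$ that does not attain its norm. For $D=K(\cdot)=\bar B(0,1)$ and $T(\cdot)=\{a\}$ there is no solution.

The first example illustrates the range of Theorem 1. We denote by $(e_n)$ the canonical basis of $\ell^2$.

**Example 1.** Let $D=E=\ell^2$ and $K(x)=\psi(x)+\ell^2_+$, where $\psi$ is sequentially weak-to-norm continuous and $\|\psi(x)\|\le1$. This map is weakly Mosco continuous, and its values are unbounded with empty interior. Put $M(x)=x+e_1$ and
$$T(x)=\begin{cases}\{M(x)\}&\text{if }x_1<0,\\ \operatorname{conv}\{M(x),e_1\}&\text{if }x_1=0,\\ \{e_1\}&\text{if }x_1>0.\end{cases}$$
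The map $T$ is upper semi-continuous with convex compact values, hence upper sign-continuous.

To check quasimonotonicity, let $x_1\le y_1$, $x^*\in T(x)$ and $y^*\in T(y)$. If $y_1>0$, then $\langle y^*,x-y\rangle\le0$. If $y_1\le0$, then $\langle x^*,y-x\rangle\le\alpha\langle M(x),y-x\rangle$ and $\langle y^*,x-y\rangle\le\alpha'\langle M(y),x-y\rangle$ for some $\alpha,\alpha'\ge0$. As $M$ is monotone, these two numbers cannot both be positive.

Condition $(C^3)$ holds with $y=\psi(x)$, so the second part of Theorem 1 applies. Yet $T(-e_1)=\{0\}$, and the points $x=2e_2$, $y=e_2$ show that $T$ is not pseudomonotone. The sequence $y_k=e_2+e_1/k$, with the same $x$, shows that $T$ is not dually lower semi-continuous in the sense of [4].

The next example shows that ws-lower semi-continuity cannot be traded for continuity of $K$ in the norm topology together with continuity in the weak topology. In particular, the hypotheses of [4, Theorem 1] are insufficient in Hilbert space if they are read in either topology.

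**Example 2.** Let $B$ be the closed unit ball of $\ell^2$. By [6], there is a Lipschitz map $f:B\to B$ with $\inf_B\|v-f(v)\|>0$. Composing with the projection onto $B$, we obtain a $\kappa$-Lipschitz map $f:\ell^2\to B$ and $\varepsilon\in\,]0,1[$ such that $\|v-f(v)\|>\varepsilon$ for all $v\in \ell^2$. On $D=B\times2B$ define
$$K(u,v)=(0,u)+B\times\varepsilon B,\qquad T(u,v)=\big(u-f(v),\,cv+b\big),$$
where $c=1+\kappa^2$ and $\|b\|>2c$.

The map $T$ is Lipschitz, strongly monotone with modulus $1/2$, and does not vanish on $D$. The map $K$ has convex values with non-empty interior. It is closed and lower semi-continuous for the norm topologies, and also for the weak topologies. Coercivity is trivial since $D$ is bounded. However, a solution $(u,v)$ would satisfy $\|v-u\|\le\varepsilon$ and $u=f(v)$, which is impossible.

The last example shows that the subspace in the definition of $\operatorname{sqri}E$ has to be closed, even for monotone operators on norm compact sets.

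**Example 3.** Let $Jh=(h_n/n)_n$ for $h\in\ell^2$, and let $D=E=[0,1]\times J(9B)$. This is a compact convex subset of $\mathbb R\times\ell^2$. For $z=Jh$ put
$$g(z)=\sum_n(h_n-1)_+^2,\qquad g'(z)=\big(2n(h_n-1)_+\big)_n ,$$
where only finitely many terms are non-zero, and define
$$T(t,z)=\big(t+g(z)-2,\ (t+g(z))\,g'(z)\big).$$
On any given segment of $D$, only finitely many indices contribute. There $T$ coincides with the gradient of $\frac12(t+g_N(z))^2-2t$, where $g_N$ is a partial sum of $g$, and this function is $C^1$ and convex for $t\ge0$. So $T$ is monotone and continuous along segments. It does not vanish, since $t+g(z)=2$ forces $g'(z)\neq0$. Hence $T$ is locally upper sign-continuous.

Let $\beta(0)=0$ and $\beta(1/n)=8e_n$, with $\beta$ affine on each interval $[1/(n+1),1/n]$. Then $J\beta$ is continuous on $[0,1]$. Therefore
$$K(t,z)=[0,1]\times J(\beta(t)+B)$$
is weakly Mosco continuous on the compact set $D$. For $q=(1/2,J\beta(t))\in K(t,z)$, the cones generated by $D-q$ and by $K(t,z)-q$ both equal the dense subspace $\mathbb R\times J(\ell^2)$.

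Let $(t,z)$ be a fixed point of $K$, with $z=Jh$. If $t=0$, then $g(z)=0$ and the inequality fails at the test point $(1,z)$. If $t>0$, then some $h_n\ge3$, so $g(z)\ge4$ and the inequality fails at $(0,z)$. Thus $QVI(T,K)=\emptyset$.

If hemi-continuity is understood along segments, Example 3 also shows that the result quoted as Theorem 2 in [4] needs an additional hypothesis: take both auxiliary sets there equal to $D$.

The condition on $\operatorname{sqri}E$ can nevertheless be removed when $T$ is more regular.

**Theorem 3.** *Let $D$ be convex with $D_\rho$ weakly compact, let $K$ be $\rho$-regular, and let $(T,K)$ satisfy $(C^\rho)$. Suppose that $T$ is quasimonotone on $E=D$ and has the upper sign property at each $x\in Z$ with respect to some set $A(x)$. Put*
$$P(x)=\{z\in D:\ \exists\,z^*\in T(z),\ \langle z^*,x-z\rangle>0\},$$
*and assume that*
$$x_n\rightharpoonup x\text{ in }Z,\quad z_n\to z\text{ in }D,\quad z_n\notin P(x_n)\ \ \forall n\quad\Longrightarrow\quad z\notin P(x).\tag{7}$$
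*Then there are $x\in Z$ and $a\in A(x)$ with $\langle a,y-x\rangle\ge0$ for all $y\in K(x)$.*

*Proof.* Suppose not, and let $x\in Z$. By Lemma 2 there is $y\in K(x)\cap B(0,\rho)$ with $\varphi(x,y)<0$. Applying the upper sign property to the points of $]x,y]$, we see that
$$P(x)\,\cap\,]x,y[\ \text{ contains points arbitrarily close to }x.\tag{8}$$
Fix $p\in P(x)\,\cap\,]x,y[$. By (7) and Lemma 1, the point $x$ cannot lie in the weak closure of all the sets $\{w\in Z:D\cap B(p,1/m)\not\subseteq P(w)\}$. Hence (5) holds with $Z'=Z$ and $O(w)=\operatorname{conv}P(w)$. Lemma 4 then yields a point $\bar x\in Z$ with $\bar x\in\operatorname{conv}P(\bar x)$.

We conclude by an argument from [3]. Write $\bar x$ as a convex combination of points $z_1,\dots,z_k\in P(\bar x)$, and choose $z_j^*\in T(z_j)$ with $\langle z_j^*,\bar x-z_j\rangle>0$. For $w\in D$ close to $\bar x$ in norm, we have $\langle z_j^*,w-z_j\rangle>0$ for all $j$. By quasimonotonicity, $\langle w^*,w-z_j\rangle\ge0$ for all $w^*\in T(w)$ and all $j$. Therefore $\langle w^*,w-\bar x\rangle\ge0$, that is, $w\notin P(\bar x)$. This contradicts (8) at $\bar x$. $\square$

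Condition (7) holds when $T$ is norm-to-norm lower semi-continuous. When $D_\rho$ is norm compact, it also follows from the strong dual lower semi-continuity of [4]. Thus Theorem 3 contains [4, Theorem 4 and Proposition 2].

### 3.3. Product Constraint Maps

A product of quasimonotone maps need not be quasimonotone, so we now place the monotonicity assumptions on each component, as in [1].

Let $X=\prod_{\nu=1}^NX_\nu$ be a product of Banach spaces, endowed with the maximum norm. Let $D_\nu\subseteq E_\nu$ be convex subsets of $X_\nu$ and $D=\prod_\nu D_\nu$. Let $K(x)=\prod_\nu K_\nu(x)$, where $K_\nu:D\rightrightarrows D_\nu$, and let $T_\nu:D\times E_\nu\rightrightarrows X_\nu^*$.

**Theorem 4.** *Suppose that $D_\rho$ is weakly compact, $K$ is $\rho$-regular and Definition 1(a) holds. Assume that, for every $\nu$, the maps $T_\nu(\cdot,z)$, $z\in E_\nu$, are ws-lower semi-continuous on $Z$, and that for every $x\in Z$:*

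*(i) $T_\nu(x,\cdot)$ is quasimonotone and has the upper sign property at $x^\nu$ with respect to some set $A_\nu(x)$; moreover, either $0\notin A_\nu(x)$ or $T_\nu(x,\cdot)$ is pseudomonotone;*

*(ii) $K_\nu(x)\cap\operatorname{int}E_\nu\neq\emptyset$;*

*(iii) if $\|x^\nu\|=\rho$ and $a\in A_\nu(x)$, there is $y\in K_\nu(x)$ with $\|y\|<\rho$ and $\langle a,x^\nu-y\rangle\ge0$.*

*Then there are $x\in Z$ and $a_\nu\in A_\nu(x)$ such that $\langle a_\nu,y-x^\nu\rangle\ge0$ for all $y\in K_\nu(x)$ and all $\nu$.*

*Proof.* For $w\in Z$ and $v\in X_\nu$ put $\varphi_\nu(w,v)=\max_{a\in A_\nu(w)}\langle a,v-w^\nu\rangle$, and let
$$O_\nu(w)=\{v\in X:\varphi_\nu(w,v^\nu)<0\}.$$
Let $\Omega_\nu$ be the set of $x\in Z$ for which (5) holds with $O=O_\nu$, for some $p\in K(x)\cap B(0,\rho)$, some $\delta>0$ and some weak neighbourhood $U$ of $x$ in $Z$.

The set $\Omega_\nu$ is weakly open in $Z$. Indeed, for $x'$ near $x$ the set $K(x')$ contains a point $p'\in B(p,\delta)\cap B(0,\rho)$, and a small ball around $p'$ is contained in $B(p,\delta)$.

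Suppose that the conclusion fails. We claim that the sets $\Omega_\nu$ cover $Z$. Let $x\in Z$, and choose $\nu$ such that no element of $A_\nu(x)$ satisfies the $\nu$-th inequality. Lemma 2 gives $y\in K_\nu(x)\cap\operatorname{sqri}E_\nu$ with $\|y\|<\rho$ and $\varphi_\nu(x,y)<0$.

The proof of Proposition 2(a), with $x^\nu$ and $x_n^\nu$ in the duality brackets, shows that Lemma 3 applies to $\varphi_\nu$ with $u=x^\nu$. By (ii), here $L=X_\nu$. We obtain $p^\nu\in\,]x^\nu,y[$, $\delta>0$ and $U$ such that $\varphi_\nu(w,\cdot)\le0$ on $\bar B(p^\nu,\delta)$ for all $w\in U$.

By (1), after shrinking $U$, there is also $z\in E_\nu$ with the following property: for each $w\in U$, some $z^*\in T_\nu(w,z)$ satisfies $\langle z^*,w^\nu-z\rangle>0$. If $T_\nu(w,\cdot)$ is pseudomonotone, this excludes $0\in T_\nu(w,w^\nu)$. So under either alternative in (i), we have $0\notin A_\nu(w)$ for $w\in U$. Consequently $\varphi_\nu(w,\cdot)<0$ on the open ball $B(p^\nu,\delta)$. By Definition 1(a), we can complete $p^\nu$ to a point $p\in K(x)\cap B(0,\rho)$. Hence $x\in\Omega_\nu$, and the claim is proved.

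Since $Z$ is weakly compact, it is the union of weakly closed sets $Z_\nu\subseteq\Omega_\nu$. Lemma 4 provides admissible maps $G_\nu$ with $G_\nu(w)\subseteq O_\nu(w)$ on $Z_\nu$. Denote by $\pi_\nu$ the coordinate projections. As both $K(w)$ and $\bar B(0,\rho)$ are products, the map
$$G(w)=\prod_\nu\pi_\nu\big(G_\nu(w)\big)$$
is admissible. A fixed point $\bar x$ of $G$ lies in some $Z_\nu$, and then $0=\varphi_\nu(\bar x,\bar x^\nu)<0$. This is a contradiction. $\square$

## 4. Application to Generalized Nash Games

We keep the product notation and write $x=(x^\nu,x^{-\nu})$ and $D_{-\nu}=\prod_{i\ne\nu}D_i$. Player $\nu$ has a cost function $\theta_\nu:X_\nu\times D_{-\nu}\to\mathbb R$ and a constraint map $K_\nu:D_{-\nu}\rightrightarrows D_\nu$. A point $\bar x\in D$ is a *generalized Nash equilibrium* if, for every $\nu$, the strategy $\bar x^\nu$ belongs to $K_\nu(\bar x^{-\nu})$ and minimizes $\theta_\nu(\cdot,\bar x^{-\nu})$ on this set.

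Recall that a Gâteaux differentiable function $\theta$ is *pseudoconvex* if $\langle\nabla\theta(u),v-u\rangle\ge0$ implies $\theta(v)\ge\theta(u)$.

**Theorem 5.** *Let each $D_\nu$ be a closed convex subset of a reflexive Banach space $X_\nu$. Suppose that $K(x)=\prod_\nu K_\nu(x^{-\nu})$ is $\rho$-regular and satisfies Definition 1(a). Assume that, for every $\nu$:*

*(i) $\theta_\nu(\cdot,x^{-\nu})$ is Gâteaux differentiable and pseudoconvex on $X_\nu$, for each $x^{-\nu}\in D_{-\nu}$;*

*(ii) for each fixed $z\in X_\nu$, the map $x^{-\nu}\mapsto\nabla_\nu\theta_\nu(z,x^{-\nu})$ is sequentially weak-to-norm continuous;*

*(iii) if $x\in Z$ and $\|x^\nu\|=\rho$, there is $y\in K_\nu(x^{-\nu})$ with $\|y\|<\rho$ and $\langle\nabla_\nu\theta_\nu(x),x^\nu-y\rangle\ge0$.*

*Then the game has a generalized Nash equilibrium.*

*Proof.* Put $E_\nu=X_\nu$, $T_\nu(x,z)=\{\nabla_\nu\theta_\nu(z,x^{-\nu})\}$ and $A_\nu(x)=T_\nu(x,x^\nu)$. Only hypothesis (i) of Theorem 4 needs checking. For $u,v\in X_\nu$, consider the differentiable pseudoconvex function $\gamma(t)=\theta_\nu(u+t(v-u),x^{-\nu})$.

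If $\gamma'(0)<0$, the mean value theorem gives $t\in\,]0,1[$ with $\gamma'(t)<0$. This is the upper sign property.

If $\gamma'(0)\ge0$, then $\gamma(1)\ge\gamma(0)$. Were $\gamma'(1)<0$, the function $\gamma$ would have a critical point in $]0,1[$ with value greater than $\gamma(1)$, contrary to pseudoconvexity. Thus $T_\nu(x,\cdot)$ is pseudomonotone.

Theorem 4 gives $\bar x\in K(\bar x)$ with $\langle\nabla_\nu\theta_\nu(\bar x),y-\bar x^\nu\rangle\ge0$ for all $y\in K_\nu(\bar x^{-\nu})$ and all $\nu$. By pseudoconvexity, $\bar x$ is an equilibrium. $\square$

In contrast with [4, Theorem 5], the strategy spaces may be infinite-dimensional, no interior condition is imposed on the constraint sets, and the partial gradients need not be jointly continuous.
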